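# The Curse of Horizon in Privacy Preserving Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient perturbation makes off-policy evaluation differentially private by reading the data only through noisy sums of per-trajectory vectors. We determine how many trajectories such a method needs when it may take only $N$ sums, whatever vectors it uses. For horizon $H$, $d$ linear features per step, importance ratios at most $1/p$, and privacy budget $\alpha\asymp\varepsilon/\sqrt{\log(1/\delta)}$, the answer is
$$\frac d\alpha\,\min\Big\{p^{-\lceil H/N\rceil},\ \frac{\sqrt d}{p}\Big\},$$
up to factors polynomial in $H$. A method must therefore pay either the $N$-th root of the cumulative importance weight or the cost of privately learning the dynamics. On a sparse family, the gap between few and many iterations is exponential in $H$. Both penalties vanish on our hard instances if the noise is removed or the data are on-policy.

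## 1 Introduction

Off-policy evaluation is often run on records of people, such as treatment histories. Balle et al. [2016] gave differentially private algorithms for the on-policy case. Xie, Thomas and Miklau [2019] reached the off-policy case with GPOPE, which clips the updates of GTD2 and adds Gaussian noise. With $m$ trajectories, their privacy theorem applies once the number of iterations exceeds a constant times $\varepsilon m^2$. Their experiments find little difference between on-policy and off-policy accuracy.

When trajectories stay with their owners and only noisy sums are collected, each iteration is a round of communication. We ask how far the number of iterations can be reduced, and whether off-policy data then remain as useful as on-policy data. We allow the GTD2 update to be replaced by any function of a trajectory, of any dimension.

First, we prove matching upper and lower bounds for linear features. With $H$ iterations, only a single importance ratio enters the sample size. With $N<H$ iterations, a product of $\lceil H/N\rceil$ ratios is unavoidable, until it becomes cheaper to release the transition matrices. For fixed $H$, the bounds match up to constants in the dimension, the importance ratio and the privacy budget.

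Second, we give a family with sparse value functions and ratios at most $2$ on which $H$ iterations need $\mathrm{poly}(H)/\alpha$ trajectories, while $N$ iterations need $2^{H/N}/(\alpha\,\mathrm{poly}(H))$.

The exponential growth of importance weights is known as the curse of horizon [Liu et al., 2018]. Earlier exponential lower bounds, such as those of Wang et al. [2021] and Jajoo [2026], concern instances that are hard without privacy. Ours are easy without it. In private regression, perturbing sufficient statistics [Wang, 2018] costs about $d^{3/2}$ samples and noisy gradient descent costs about $d$ [Brown et al., 2024]. Qiao and Wang [2023] give upper bounds for private offline learning by a backward pass over the horizon. Menart and Nikolov [2025] lower-bound the running time of private optimizers that see losses through gradients. None of these works relates iterations to importance weights.

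Our lower bounds use pointer chasing [Nisan and Wigderson, 1993], which Joseph et al. [2020] applied to local privacy. We divide a chain into odd and even links, as Arjevani and Shamir [2015] do under a span assumption. Such arguments need each party to be ignorant of the other's links. Here some episodes traverse many links, and the trade-off is determined by how much those episodes can convey. We handle them by exposing a random subset in the analysis, and by proving a pointer-chasing bound that tolerates the remaining dependence.

Sections 2 and 3 give the setting, and Section 4 gives the algorithms. Section 5 bounds what the noisy sums reveal, and Section 6 states the main results. Sections 7 and 8 discuss consequences and limitations. Proofs are in the appendix.

## 2 Background: Off-Policy Evaluation

We consider undiscounted episodic problems whose states lie in layers $H,\dots,1$. A step from layer $h$ leads to layer $h-1$ or ends the episode, and a step from layer $1$ always ends it. The target policy $\pi$, the behavior policy $\pi_b$ and the features $\phi(S)\in\mathbb R^d$ are known.

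A trajectory is a complete episode $(S_l,A_l,R_l)_{l\ge0}$ of $\pi_b$, with importance ratios $\rho_l=\pi(S_l,A_l)/\pi_b(S_l,A_l)$. After the episode ends we set $\phi=0$, $R_l=0$ and $\rho_l=1$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants that may change between lines.

**Assumption 1.**

1. $\pi\le\pi_b/p$, where $p\in(0,1]$.
2. The initial layer is uniform, and given it, $\mathbf E[\phi(S_0)\phi(S_0)^\top]=I$.
3. Under $\pi$, a state $S$ in layer $h$ has expected reward $r_h^\top\phi(S)$ and expected next feature $M_h^\top\phi(S)$, with $\|M_h\|\le1$. The vectors $\theta^*_0=0$ and $\theta^*_h=r_h+M_h\theta^*_{h-1}$ have norm at most $1$.
4. Under $\pi$, from each initial layer, $R_l$ and $w^\top\phi(S_l)$ have $L_4$ norm at most $2\sqrt H$ for all $l$ and all unit $w$.

The value of $S$ in layer $h$ is $\phi(S)^\top\theta_h^*$. The goal is to estimate $\theta^*=(\theta_1^*,\dots,\theta_H^*)\in\mathbb R^n$, where $n=Hd$. An estimator is *accurate* on a family if $\mathbf E\|\hat\theta-\theta^*\|^2\le1/4$ on every member.

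**Definition 1 (Chains).** Fix $d\times d$ matrices $U_0,\dots,U_{H-1}$. A state is a pair $(h,u)$ with $u\in\mathbb R^d$ and $\phi(h,u)=u$. Initially $h$ is uniform and $u\sim\mathcal N(0,I)$. There are two actions.

- *Stop* ends the episode with reward $0$.
- *Go* crosses the link $U_{h-1}$ and produces $u'=U_{h-1}^\top u+z$. If $h>1$, the next state is $(h-1,u')$ and the reward is $0$. If $h=1$, the episode ends with reward $e_1^\top u'$.

The target policy always goes, and the behavior policy goes with probability $p$. In a *rotation chain*, $U_h\in SO(d)$ and each $z$ is an independent $\mathcal N(0,I)$ vector. In a *permutation chain*, the $U_h$ are permutation matrices and $z=0$.

Both families satisfy Assumption 1, with $\theta^*_h=U_{h-1}\cdots U_0e_1$. For item 4, the variables concerned are zero or centered Gaussian with variance at most $H+1$.

## 3 Background: Differential Privacy

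The data are $m$ independent trajectories $x_1,\dots,x_m$. A mechanism is $(\varepsilon,\delta)$-differentially private if, when any one trajectory is replaced, an output event of probability $P$ has probability at most $e^\varepsilon P+\delta$.

**Definition 2 (Gradient-Perturbation Method).** A method with $N$ iterations fixes batch sizes $b_t\in\{1,\dots,m\}$ and noise scales $\sigma_t\ge1$. At iteration $t$ it uses its random seed and $Y_1,\dots,Y_{t-1}$ to choose maps $g_{t,1},\dots,g_{t,m}$ from trajectories to the unit ball of a Euclidean space of any finite dimension. A secret uniform batch $\mathcal B_t$ of $b_t$ indices is drawn, and the method receives
$$Y_t=\sum_{i\in\mathcal B_t}g_{t,i}(x_i)+\mathcal N(0,\sigma_t^2I).$$
Its output is any function of the seed and $Y_1,\dots,Y_N$. With $q_t=b_t/m$, it has *budget* $\alpha\in(0,1]$ if $\sum_tq_t^2/\sigma_t^2\le\alpha^2$.

GPOPE is the case $b_t=1$, with $g_{t,i}$ the clipped update divided by the clipping bound. The noise condition in Theorem 1 of Xie et al. [2019] says that its budget is $\varepsilon/(c_2\sqrt{\log(1/\delta)})$, and their proof takes $\sigma>1$. The definition also covers momentum, eligibility traces, second-order updates and noisy sufficient statistics.

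Throughout, we write
$$\mu=m\alpha,\qquad s=\lceil H/N\rceil,\qquad \Gamma_N=\min\{p^{-s},\sqrt d/p\}.$$

## 4 Differentially Private Algorithms with Few Iterations

The upper bounds use two familiar ideas: multi-step importance-weighted returns [Precup et al., 2000] and noisy sufficient statistics.

Both algorithms call one subroutine. Its inputs are a statistic $X(x)\in\mathbb R^{n\times r}$, a number $G^2$, a set of $m'$ trajectories and a noise scale $\sigma$. It clips $X$ to Frobenius norm $L$, where $L^2=G^2\sqrt r\,m'/\sigma$. It then runs one full-batch iteration in which $g_{t,i}$ is the clipped statistic divided by $L$ on the given set, and zero elsewhere. We call $LY_t/m'$ the *private mean* of $X$.

Below, $h$ is the initial layer of the trajectory, $\hat\theta_0=0$, and $\mathrm{proj}$ is projection onto the unit ball.

**Algorithm 1 (for $N\le H$).** Divide the data into $N$ parts of size $\lfloor m/N\rfloor$. For $t=1,\dots,\lceil H/s\rceil$:

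1. Set $h_0=(t-1)s$. Let $X=0$ unless $h_0<h\le ts$, in which case
$$X=H\Big(\prod_{l<h-h_0}\rho_l\Big)\Big(\sum_{l<h-h_0}R_l+\hat\theta_{h_0}^\top\phi(S_{h-h_0})\Big)\,e_h\otimes\phi(S_0).$$
2. Compute the private mean on part $t$, with $G^2=64H^5p^{-s}$ and $\sigma=\sqrt N/\alpha$.
3. For each layer $h\in(h_0,ts]$, set $\hat\theta_h$ to $\mathrm{proj}$ of block $h$ of the result.

**Algorithm 2 (one iteration).**

1. Compute the private mean of $X=H\rho_0\,(e_h\otimes\phi(S_0))\,[\phi(S_1)^\top,R_0]$ on all the data, with $G^2=32H^3/p$ and $\sigma=1/\alpha$. Call its blocks $[\hat M_h,\hat r_h]$.
2. For $h=1,\dots,H$, set $\hat\theta_h=\mathrm{proj}(\hat r_h+\hat M_h\hat\theta_{h-1})$.

## 5 Privacy Analysis

Both algorithms use full batches and have budget $\alpha$. Each sum has sensitivity $2$, so they satisfy $2\alpha^2$-zero-concentrated differential privacy. Hence they are $(2\alpha^2+2\alpha\sqrt{2\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ [Bun and Steinke, 2016].

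For the lower bounds we must quantify what the noise hides from an arbitrary method. Fix a method with $N<H$ iterations, so that $s\ge2$ and $N(s-1)\le H-1$.

**The random instance.** Call $Q_j=U_{j(s-1)}$, for $j=0,\dots,N$, the *hidden links*. Draw them independently and uniformly from $SO(d)$ or from the permutation matrices, and set all other links to $I$. Define $v_0=e_1$ and $v_{j+1}=Q_jv_j$. Then $\theta_H^*=v_{N+1}$.

**Three groups of episodes.** Let $\mathcal I_*$ index the *long* episodes, which cross at least two hidden links. A long episode begins with $s$ go actions, so an episode is long with probability at most $p^s$. Let $\mathcal I_1$ index the episodes that cross exactly one hidden link $Q_j$, with $j$ odd. Let $\mathcal I_0$ index the rest. For $\beta\in\{0,1\}$, let $X_\beta$ consist of the episodes in $\mathcal I_\beta$ and the hidden links whose index has parity $\beta$.

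We realize $Y_t$ as $Y_{t,0}+Y_{t,1}+Y_{t,*}$, where
$$Y_{t,\beta}=\sum_{i\in\mathcal B_t\cap\mathcal I_\beta}g_{t,i}(x_i)+\mathcal N(0,\sigma_t^2I/3)$$
and the three noises are independent. Let $\Pi_t$ list these variables through iteration $t$.

**Exposed episodes.** For rotation chains, form $\mathcal J$ by keeping each index of $\mathcal I_*$ independently with probability $\alpha$. For permutation chains, take $\mathcal J=\emptyset$. Let $\omega_0$ consist of the seed, all initial layers and actions, the counts $b_{t,\beta}=|\mathcal B_t\cap\mathcal I_\beta|$, and $\mathcal J$. It is independent of the links, the initial vectors and the transition noise. Put $\omega=(\omega_0,(x_i)_{i\in\mathcal J})$.

These objects belong to the analysis. The method still sees only its seed and the $Y_t$.

**Lemma 1.** *Let $d\ge\max\{H,3\}$, $\mu_1=\mu p$ and $\mu_s=\mu p^s$. Given $\omega$, the variables $X_0$ and $X_1$ are independent. There are numbers $D_t$ such that*
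$$I(Z;Y_{t,*}\mid\omega,\Pi_{t-1},Z')\le D_t \tag{1}$$
*for all functions $Z,Z'$ of $(X_0,X_1,Y_{t,0},Y_{t,1})$, and the following upper bounds hold.*

| Quantity | Rotation chains | Permutation chains |
|---|---|---|
| $D=\sum_tD_t$ | $3\sqrt H\mu_s$ | $\frac32(\mu_s^2+\sqrt H\mu_s)$ |
| $K_0=I(Q_0;\omega)$ | $H\mu_s$ | $0$ |
| $K=I(Q_0,\dots,Q_N;\omega,\Pi_N)$ | $CH^2(d\mu_s+\mu_1^2/d+d)$ | $\frac32(\mu_1^2+\sqrt H\mu_1)$ |

The proof is in Appendix A. The important entry is $D$ for rotation chains. A direct bound is quadratic in $\mu_s$ and would lose a factor $\sqrt d$ in the final result. The exposed episodes predict the contribution of all long episodes well enough to make it linear. This use of random conditioning is inspired by the pinning lemmas of Montanari [2008] and Raghavendra and Tan [2012].

The bound on $K$ adapts the score-function approach to private estimation [Cai et al., 2023; Cai et al., 2024]. It passes from Fisher information to mutual information as in Aras et al. [2019].

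## 6 Utility Analysis

The next lemma says that when these information quantities are small, each iteration advances through at most one hidden link. There are $N+1$ hidden links, so the method does not reach the end.

**Lemma 2.** *In the setting of Lemma 1, let $\lambda=cd$ for rotation chains and $\lambda=1$ for permutation chains. For every integer $1\le k\le d/2$,*
$$\mathbf E\|\hat\theta_H-\theta_H^*\|^2\ \ge\ 1-H^2\Big(\frac{4k}d+\frac{K/k+D+K_0}{\lambda}\Big).$$

Combining the two lemmas gives our main result.

**Theorem 1.** *Let $N\ge1$, $d\ge CH^6$ and $p,\alpha\in(0,1]$.*

*(a) Every gradient-perturbation method with at most $N$ iterations and budget $\alpha$ that is accurate on rotation chains has*
$$m\alpha\ge cH^{-6}\,d\,\Gamma_N.$$

*(b) If $m\alpha\ge CH^{11}d\,\Gamma_N$, then Algorithm 1 (run with $\min\{N,H\}$) or Algorithm 2 is accurate on all instances satisfying Assumption 1.*

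Thus no combination of importance weighting and model estimation improves on the better of the two algorithms by more than a polynomial in $H$.

In a permutation chain, each $\theta_h^*$ has one nonzero entry. This removes the leading factor $d$ but leaves $\Gamma_N$ intact.

**Theorem 2.** *Let $d\ge CH^6$ and $p,\alpha\in(0,1]$, and consider gradient-perturbation methods with at most $N$ iterations and budget $\alpha$.*

*(a) If $N<H$, accuracy on permutation chains requires $m\alpha\ge cH^{-3}\Gamma_N$.*

*(b) If $N\le H$ and $m\alpha\ge CH^2\Gamma_N\log d$, some full-batch method is accurate on permutation chains.*

Appendix B proves Lemma 2 and both theorems.

## 7 Case Studies

**On-policy versus off-policy data.** Take rotation chains with $H=\lceil\log^2d\rceil$, and ignore polylogarithmic factors. On-policy ($p=1$), one iteration and $m\alpha\approx d$ suffice. With $p=1/2$, one iteration requires $m\alpha\approx d^{3/2}$, while $H$ iterations require $m\alpha\approx d$.

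Between these extremes, let $m\alpha=d^{1+a}$ for fixed $0<a<1/2$, and let $W=2^H$ be the largest cumulative importance weight. By Theorem 1, the least sufficient number of iterations is
$$(1+o(1))\,\frac{\log W}{a\log d}.$$

**An exponential gap.** Take permutation chains with $p=1/2$, $d=4^H$ and $H$ large. Then $\Gamma_N=2^{\lceil H/N\rceil}$. By Theorem 2, for every $N<H$ the required $m\alpha$ is $2^{H/N}$ up to polynomial factors in $H$. With $H$ iterations, a polynomial suffices.

**No noise.** One exact sum gives, in every layer, the empirical cross-covariance of the Gaussian pairs $(u,u')$ from first transitions. For rotation chains this estimates $U_1,\dots,U_{H-1}$ with operator-norm error $O(\sqrt{Hd/(mp)})$ [Vershynin, 2018, Theorem 4.7.1], and the rewards give $U_0e_1$ in the same way. So $\mathrm{poly}(H)\,d/p$ trajectories suffice. For permutation chains, one go transition per layer determines $\theta^*$. The need for iterations therefore comes from the privacy noise.

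## 8 Discussion and Conclusion

Under Assumption 1, the number of iterations of a gradient-perturbed evaluator can be reduced to the horizon while keeping the sample size linear in the dimension. Below the horizon, the price is the $N$-th root of the cumulative importance weight, capped by the cost of releasing the dynamics.

The results have three limitations. The upper and lower bounds differ by polynomial factors in $H$ and are stated for constant accuracy. The lower bounds concern Gaussian-noised sums with the budget of Definition 2, so they do not restrict a trusted curator who computes freely on raw data. Finally, the exponential example uses exponentially many features. Finding the exact powers of $H$, and the corresponding trade-off for tabular problems, remains open.

# Appendix

## A Proofs in Privacy Analysis

We use four known facts.

**(F1)** Let $\nu_0$ be Haar measure on a finite product of copies of $SO(d)$, with $d\ge3$. If $\nu$ has a smooth positive density $f$, then $\mathrm{KL}(\nu\|\nu_0)\le(C/d)\,\mathbf E_\nu\|\nabla\log f\|_F^2$ [Meckes, 2019, Chapter 5]. The ambient gradient of a smooth extension may be used, since its norm is no smaller. Consequently every $\nu$ satisfies $W_2^2(\nu,\nu_0)\le(C/d)\,\mathrm{KL}(\nu\|\nu_0)$, where $W_2$ is the Wasserstein distance for the Frobenius norm [Otto and Villani, 2000].

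**(F2)** Sum a fraction $q$ of a list of vectors in the unit ball, sampled without replacement, and add $\mathcal N(0,\tau^2I)$. Replacing one vector changes the output law by at most $4q^2(e^{4/\tau^2}-1)$ in KL divergence. This follows from the order-two case of Wang et al. [2019, Theorem 9].

**(F3)** Let $Y=\xi+\mathcal N(0,\tau^2I)$, with noise independent of $(\xi,Z,Z')$, and let $\xi'$ be a function of $Z'$. Then $I(Z;Y\mid Z')\le\mathbf E\|\xi-\xi'\|^2/(2\tau^2)$, by comparison with the reference law $\mathcal N(\xi',\tau^2I)$.

**(F4)** A standard Gaussian $a\times b$ matrix has expected squared operator norm at most $C(a+b)$. The mean of any law $\nu$ has squared norm at most $2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

Also, Cauchy–Schwarz and $\sigma_t\ge1$ give
$$\sum_tq_t/\sigma_t^2\le\alpha\sqrt N\le\alpha\sqrt H. \tag{2}$$

### A.1 Proof of Lemma 1

Write $Q=(Q_0,\dots,Q_N)$.

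**Independence.** The likelihood of the exposed episodes is a product over transitions, and each factor involves at most one hidden link. So the hidden links remain independent given $\omega$. Given $\omega$ and $Q$, the episodes in $\mathcal I_0\cup\mathcal I_1$ are independent, and the law of those in $\mathcal I_\beta$ involves only links of parity $\beta$. Hence $X_0$ and $X_1$ are independent given $\omega$.

**Permutation chains.** Here $\omega$ is independent of $Q$, so $K_0=0$. By (F3) with $\xi'=0$, inequality (1) holds with $D_t=3\,\mathbf E[b_{t,*}^2]/(2\sigma_t^2)$. The count $b_{t,*}$ is binomial with mean at most $mq_tp^s$, so
$$\mathbf E[b_{t,*}^2]\le(mq_tp^s)^2+mq_tp^s.$$
Summing over $t$ and using (2) gives the bound on $D$.

To bound $K$, also condition on all batches and on all episodes whose first action is stop. Together with $\omega$, these are independent of $Q$. The unknown part of the mean of $(Y_{t,0},Y_{t,1},Y_{t,*})$ then has norm at most the number of episodes in $\mathcal B_t$ whose first action is go. This number is binomial with mean $mq_tp$. The chain rule, (F3) and the same calculation give the bound on $K$.

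**Rotation chains: $D$.** Write $g_i=g_{t,i}(x_i)$. The vector $(q_t/\alpha)\sum_{i\in\mathcal J}g_i$ is a function of $(\omega,\Pi_{t-1})$. By (F3), inequality (1) holds with
$$D_t=\frac3{2\sigma_t^2}\,\mathbf E\Big\|\sum_{i\in\mathcal B_t\cap\mathcal I_*}g_i-\frac{q_t}\alpha\sum_{i\in\mathcal J}g_i\Big\|^2.$$

To evaluate this expectation, condition on the seed, the data and $\Pi_{t-1}$. This fixes the $g_i$. Since the method never sees $\mathcal J$, the sets $\mathcal B_t$ and $\mathcal J$ remain independent with their original laws. Both vectors in the difference have mean $q_t\sum_{i\in\mathcal I_*}g_i$. Their total variances are at most $q_t|\mathcal I_*|$ and $q_t^2|\mathcal I_*|/\alpha$. By (2),
$$D\le\tfrac32\,mp^s(\alpha\sqrt H+\alpha)\le3\sqrt H\mu_s.$$

**Rotation chains: $K_0$.** Given $Q$ and $\omega_0$, the vector entering any link is $\mathcal N(0,\kappa I)$ for some $\kappa\le H$, independently across episodes. Apart from the terminal rewards of the exposed episodes, $\omega$ is independent of $Q_0$. Each reward that depends on $Q_0$ is $v_1^\top u$ plus standard Gaussian noise. So (F3) gives $K_0\le H\,\mathbf E|\mathcal J|/2\le H\mu_s$.

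**Rotation chains: $K$.** If episode $i$ crosses $Q_j$, let $u_{ij}$ be the entering vector and $z_{ij}$ the noise. Consider the joint density of all state vectors given $\omega_0$, including the unobserved outputs of $Q_0$. It is a Gaussian density defined for arbitrary real matrices $Q_j$, and its score with respect to $Q_j$ is
$$\Psi_j=\sum_iu_{ij}z_{ij}^\top.$$
Here and below, sums over $i$ include only episodes that cross $Q_j$.

The pair $(\omega,\Pi_N)$ is generated from $\omega_0$ and these vectors without further use of $Q$. Its likelihood is positive and smooth in $Q$. Differentiation under the Gaussian integral shows that its score is $\mathbf E[\Psi_j\mid Q,\omega,\Pi_N]$. Applying (F1) to the posterior of $Q$ gives
$$K\le\frac Cd\sum_{j=0}^N\mathbf E\big\|\mathbf E[\Psi_j\mid Q,\omega,\Pi_N]\big\|_F^2. \tag{3}$$

Fix $j$. Let $\mathcal H$ consist of $Q$, $\omega_0$, all initial vectors, and all transition noise except the $z_{ij}$ with $i\notin\mathcal J$. It determines $\omega$ and every $u_{ij}$. Put $\bar z_i=\mathbf E[z_{ij}\mid\mathcal H,\Pi_N]$, and let $\Lambda$ be the squared operator norm of the matrix with columns $u_{ij}$. By Jensen's inequality, the $j$-th expectation in (3) is at most
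$$2\,\mathbf E\Big\|\sum_{i\in\mathcal J}u_{ij}z_{ij}^\top\Big\|_F^2+2\,\mathbf E\Big[\Lambda\sum_{i\notin\mathcal J}\|\bar z_i\|^2\Big]. \tag{4}$$
The first expectation in (4) is at most $Hd^2\,\mathbf E|\mathcal J|\le Hd^2\mu_s$.

For the second, changing $z_{ij}$ changes one trajectory and leaves its group $\beta$ fixed. By (F2) with $\tau^2=\sigma_t^2/3\ge1/3$ and the chain rule, this changes the conditional law of $\Pi_N$ by at most
$$\ell_i=C\sum_t\frac{(b_{t,\beta}/|\mathcal I_\beta|)^2}{\sigma_t^2}$$
in KL divergence. By convexity, given $\mathcal H$ and the other noises, the mutual information between $z_{ij}$ and $\Pi_N$ is at most $\ell_i$. The noises are independent, so the same bound holds given $\mathcal H$ alone. Then (F4) gives $\mathbf E[\|\bar z_i\|^2\mid\mathcal H]\le2\ell_i$.

Let $M\sim\mathrm{Bin}(m,p)$ count the episodes whose first action is go. By (F4), $\mathbf E[\Lambda\mid\omega_0]\le CH(M+d)$. Given the initial layers and actions, $b_{t,\beta}$ is hypergeometric, so $(b_{t,\beta}/|\mathcal I_\beta|)^2$ has conditional mean at most $q_t^2+q_t/|\mathcal I_\beta|$. Thus $\sum_i\ell_i$ has conditional mean at most
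$$C\sum_t\frac{Mq_t^2+3q_t}{\sigma_t^2}\le C(M\alpha^2+\alpha\sqrt H).$$
The second expectation in (4) is therefore at most
$$CH\,\mathbf E\big[(M+d)(M\alpha^2+\alpha\sqrt H)\big]\le CH(\mu_1^2+d^2),$$
where we used $\alpha^2\mathbf EM^2\le\mu_1^2+\mu_1$, $\alpha\le1$ and $H\le d$. There are $N+1\le H$ terms in (3), so $K\le CH^2(d\mu_s+\mu_1^2/d+d)$. ∎

## B Proofs in Utility Analysis

Write $P_{\mathsf V}$ for the orthogonal projection onto a subspace $\mathsf V$, and $\nu_0$ for the prior of one hidden link.

**Lemma 3.** *Let $l\le k\le d/2$. Let $\mathsf V_1,\dots,\mathsf V_l$ have dimension at most $k$, and let $u_1,\dots,u_l$ be orthogonal vectors of norm at most $1$. For permutation chains, assume that each $u_i$ is zero or a standard basis vector. Then $F(U)=\sum_i\|P_{\mathsf V_i}Uu_i\|^2$ satisfies, for every law $\nu$,*
$$\mathbf E_\nu F\le4lk/d+\mathrm{KL}(\nu\|\nu_0)/\lambda.$$

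*Proof.* For rotations, $\sqrt F$ is $1$-Lipschitz in the Frobenius norm and $\mathbf E_{\nu_0}F\le lk/d$. So $\mathbf E_\nu F\le2lk/d+2W_2^2(\nu,\nu_0)$, and (F1) applies.

For permutations, reveal the $Uu_i$ one at a time under $\nu_0$. Each term of $F$ lies in $[0,1]$ and has conditional mean at most $k/(d-k)\le2k/d$. Hence $\mathbf E_{\nu_0}e^F\le(1+2(e-1)k/d)^l\le e^{4lk/d}$. Now use $\mathbf E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbf E_{\nu_0}e^F$. ∎

### B.1 Proof of Lemma 2

**Step 1: the two sides stay nearly independent.** Given the counts in $\omega$, the three parts of each batch are independent. So for $\beta\in\{0,1\}$, the variable $Y_{t,\beta}$ is a function of $(\omega,\Pi_{t-1},X_\beta)$ and fresh randomness.

Conditioning on a randomized function of one side, and of the variables already conditioned on, cannot increase the mutual information between $X_0$ and $X_1$. By the chain rule and (1), conditioning on $Y_{t,*}$ increases it by at most $D_t$. It starts at zero, so
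$$I(X_0;X_1\mid\omega,\Pi_t)\le D_1+\dots+D_t. \tag{5}$$

**Step 2: the potential.** For $1\le j\le N+1$, let $\mathcal F_j=(\omega,\Pi_{j-1},Q_0,\dots,Q_{j-2})$, and define
$$a_j=\sup_{\mathsf V}\big(\mathbf E\|P_{\mathsf V}v_j\|^2\big)^{1/2}.$$
The supremum is over subspaces of dimension at most $k$ that are functions of $\mathcal F_j$, $X_{j\bmod2}$ and independent randomness. Put
$$\eta^2=4k/d+(K/k+D+K_0)/\lambda.$$
Since $I(Q_0;\omega,X_1)=K_0$, Lemma 3 with $l=1$, applied to the posterior of $Q_0$, gives $a_1\le\eta$. We will show that $a_{j+1}\le a_j+\eta$ for $1\le j\le N$.

**Step 3: a candidate subspace carries little extra information.** Let $\beta=j\bmod2$ and $\bar\beta=1-\beta$. Then $Q_j$ belongs to $X_\beta$ and $Q_{j-1}$ belongs to $X_{\bar\beta}$. Let $\mathsf V$ be admissible for $a_{j+1}$, and set
$$\mathcal G=(\mathcal F_j,Y_{j,\beta}),\qquad T=(\mathsf V,v_j).$$
The variable $T$ is a randomized function of $(\mathcal G,X_{\bar\beta},Y_{j,\bar\beta},Y_{j,*})$. Therefore
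$$I(Q_j;T\mid\mathcal G)\le I(X_\beta;X_{\bar\beta}\mid\mathcal G)+I(X_\beta;Y_{j,\bar\beta}\mid\mathcal G,X_{\bar\beta})+I(X_\beta;Y_{j,*}\mid\mathcal G,X_{\bar\beta},Y_{j,\bar\beta}).$$
The first term is at most $D_1+\dots+D_{j-1}$ by (5), because $\mathcal G$ adds only one-sided variables to $(\omega,\Pi_{j-1})$. The second is zero. The third is at most $D_j$ by (1). Hence $I(Q_j;T\mid\mathcal G)\le D$.

The links are independent under the prior, so we also have
$$I(Q_j;\mathcal G)\le I(Q_j;\omega,\Pi_N\mid Q_0,\dots,Q_{j-1})\le K.$$

**Step 4: resampling.** We charge the information $K$ once against many orthogonal directions. A related idea appears in memory lower bounds for optimization [Chen and Peng, 2023].

Given $(\mathcal G,Q_j)$, use fresh randomness to draw $k$ independent copies $T^i=(\mathsf V^i,v^i)$ from the conditional law of $T$. Conditional independence gives
$$I(Q_j;\mathcal G,T^1,\dots,T^k)\le K+kD.$$
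Let $\mathsf S^i=\mathrm{span}(v^1,\dots,v^{i-1})$ and $u^i=(I-P_{\mathsf S^i})v^i$. These vectors satisfy the hypotheses of Lemma 3. Applying it to the posterior of $Q_j$ given $(\mathcal G,T^1,\dots,T^k)$ yields
$$\sum_{i=1}^k\mathbf E\|P_{\mathsf V^i}Q_ju^i\|^2\le\frac{4k^2}d+\frac{K+kD}\lambda\le k\eta^2.$$

Fix an index $i$ whose term is at most $\eta^2$, and put $\mathsf S=\mathsf S^i$. The triples $(Q_j,\mathsf S,T^i)$ and $(Q_j,\mathsf S,T)$ have the same law, so
$$\mathbf E\|P_{\mathsf V}Q_j(I-P_{\mathsf S})v_j\|^2\le\eta^2.$$
The subspace $\mathsf S$ is a randomized function of $(\mathcal G,Q_j)$. By Step 1, it is therefore a function of $(\mathcal F_j,X_\beta)$ and independent randomness, so $\mathbf E\|P_{\mathsf S}v_j\|^2\le a_j^2$. Since
$$\|P_{\mathsf V}v_{j+1}\|\le\|P_{\mathsf S}v_j\|+\|P_{\mathsf V}Q_j(I-P_{\mathsf S})v_j\|,$$
Minkowski's inequality gives $a_{j+1}\le a_j+\eta$.

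**Step 5: conclusion.** We have $a_{N+1}\le(N+1)\eta\le H\eta$. The span $\mathsf V$ of $\hat\theta_H$ is admissible for $a_{N+1}$, and $\|\hat\theta_H-v_{N+1}\|^2\ge1-\|P_{\mathsf V}v_{N+1}\|^2$. Taking expectations proves the lemma. ∎

### B.2 Proofs of Theorems 1(a) and 2(a)

Since $\Gamma_N$ is nonincreasing in $N$, we may assume that the method uses exactly $N$ iterations.

Suppose $N<H$, and take $k=\lfloor d/(32H^2)\rfloor\ge d/(64H^2)$. An accurate method has error at most $1/4$ under the prior, so Lemma 2 forces
$$64H^4K/d+H^2(D+K_0)\ge\lambda/2. \tag{6}$$

For rotation chains, Lemma 1 turns (6) into $CH^6(\mu_s+\mu_1^2/d^2+1)\ge d$. When $d/H^6$ exceeds a large enough constant, this implies $\mu p^s\ge cd/H^6$ or $\mu p\ge cd^{3/2}/H^3$. In either case $\mu\ge cH^{-6}d\,\Gamma_N$.

For permutation chains, suppose that $\mu<c'H^{-3}\Gamma_N$ with $c'\le1$. Then $\mu_s\le c'H^{-3}$ and $\mu_1\le c'H^{-3}\sqrt d$. By Lemma 1, the left side of (6) is at most $Cc'$. This contradicts (6) when $c'$ is small.

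It remains to treat rotation chains with $N\ge H$, where $\Gamma_N=1/p$. Hide only $U_0$, expose no episodes, and do not split the sums. In Appendix A.1 we then have $\ell_i\le C\alpha^2$, so (3) and (4) give
$$K\le\frac{CH}d\,\alpha^2\,\mathbf E[(M+d)M]\le CH(\mu_1^2/d+\mu_1).$$
By Lemma 3 with $l=k=1$, the error is at least $1-4/d-CK/d$. Accuracy therefore requires $\mu p\ge cd/H$. ∎

### B.3 Proof of Theorem 1(b)

**Lemma 4.** *Let $r\le2n$ and $\sigma\ge1$, and suppose that $\mathbf E(w^\top Xw')^2\le G^2$ for all unit $w,w'$. Then the private mean $\hat X$ satisfies*
$$\mathbf E\|\hat X-\mathbf EX\|^2\le CG^2n\sqrt r\,\sigma/m'.$$

*Proof.* We have $\mathbf E\|X\|_F^2\le nrG^2$. By Cauchy–Schwarz, the squared operator norm of the clipping bias is at most $G^2\Pr(\|X\|_F>L)\le nrG^4/L^2$. By (F4), the added noise contributes at most $CnL^2\sigma^2/m'^2$. With our choice of $L$, both have the claimed order.

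For the sampling error, let $\Delta_i$ be the centered clipped statistics and $\Delta=\sum_i\Delta_i$. They satisfy $\mathbf E\Delta_i^\top\Delta_i\preceq nG^2I$, $\mathbf E\Delta_i\Delta_i^\top\preceq rG^2I$ and $\|\Delta_i\|_F\le2L$. The diagonal and off-diagonal parts of $\Delta^\top\Delta=\sum_{i,i'}\Delta_i^\top\Delta_{i'}$ are orthogonal in expectation, and bounding each gives
$$\mathbf E\|\Delta^\top\Delta\|_F^2\le m'^2rn^2G^4+4m'L^2nrG^2+2m'^2nr^2G^4\le Cm'^2n^2rG^4.$$
Since $\|\Delta\|^2\le\|\Delta^\top\Delta\|_F$, we obtain $\mathbf E\|\Delta/m'\|^2\le CG^2n\sqrt r/m'$. ∎

**Algorithm 1.** Condition on the earlier iterations, which use disjoint data. By importance sampling and Assumption 1, block $h$ of $\mathbf EX$ equals
$$\theta_h^*+M_h\cdots M_{h_0+1}(\hat\theta_{h_0}-\theta^*_{h_0}).$$
The product of ratios is at most $p^{-s}$. Under $\pi$, the return in $X$ has $L_4$ norm at most $(H+1)2\sqrt H\le4H^{3/2}$. Changing measure to $\pi$ and applying Cauchy–Schwarz gives, for unit $w$,
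$$\mathbf E(w^\top X)^2\le H\cdot p^{-s}\cdot4H\cdot16H^3=G^2.$$

By Lemma 4 with $r=1$, each private mean has mean squared error at most $\zeta^2=CH^{15/2}dp^{-s}/\mu$. Neither the $M_h$ nor the projection increases errors, so each block has root mean squared error at most $N\zeta$. Therefore
$$\mathbf E\|\hat\theta-\theta^*\|^2\le H^3\zeta^2\le CH^{11}dp^{-s}/\mu.$$

**Algorithm 2.** The blocks of $\mathbf EX$ are $[M_h,r_h]$. The same calculation gives $\mathbf E(w^\top Xw')^2\le H\cdot p^{-1}\cdot4H\cdot8H=G^2$. Each step of the recursion adds at most $\sqrt2\,\|\hat X-\mathbf EX\|$ to the error. Lemma 4 with $r=d+1$ then gives
$$\mathbf E\|\hat\theta-\theta^*\|^2\le CH^7d^{3/2}/(p\mu).$$

Choosing the algorithm with the smaller bound proves the claim. ∎

### B.4 Proof of Theorem 2(b)

The coordinates of the initial vector are almost surely distinct. So an episode that goes from layer $h$ to layer $h_0\ge1$ determines $U_{h-1}\cdots U_{h_0}$, and one that collects the final reward determines $\theta_h^*$. Encode a basis vector by $b=\lceil\log_2d\rceil$ signs.

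*Case $\Gamma_N=p^{-s}$.* Use the windows of Algorithm 1, with all the data in every iteration and $\sigma=\sqrt N/\alpha$. An episode that starts at a layer $h$ of the current window and takes at least $h-h_0$ go actions computes $U_{h-1}\cdots U_{h_0}\hat\theta_{h_0}$, or $\theta_h^*$ if $h_0=0$. It reports the code of this vector, divided by $\sqrt b$, in block $h$. Other episodes report zero. Decode each block by its signs, returning an arbitrary basis vector if the code is invalid.

By the Chernoff bound, every layer has at least $mp^s/(2H)$ reporters, except with probability $He^{-mp^s/(8H)}$. On this event, and if the earlier windows were decoded correctly, each sign is wrong with probability at most $\exp(-(\mu p^s)^2/(8H^2Nb))$. There are $Hb$ signs. When $\mu p^s\ge CH^2\log d$, the total failure probability is at most $1/(8H)$.

*Case $\Gamma_N=\sqrt d/p$.* Use one iteration with $\sigma=1/\alpha$. Each episode whose first action is go reports its first link, or $\theta_1^*$ if it starts in layer $1$. It uses $db$ signs, divided by $\sqrt{db}$, in the block of its initial layer. Every layer has at least $mp/(2H)$ reporters, except with probability $He^{-mp/(8H)}$. Each of the $Hdb$ signs is then wrong with probability at most $\exp(-(\mu p)^2/(8H^2db))$. When $\mu p\ge CH^2\sqrt d\log d$, the failure probability is again at most $1/(8H)$.

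In both cases the output equals $\theta^*$ unless a failure occurs. Its blocks can always be taken to be basis vectors, so its squared error is at most $2H$. The expected squared error is therefore at most $1/4$. ∎
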